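# HOW MUCH DATA CAN SIMULATION SAVE? A NEAR-MINIMAX BUDGET FRONTIER FOR RANKING AND SELECTION WITH EXPONENTIAL-FAMILY INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Procedures that divide a budget between input data and simulation usually imitate the static allocation of an oracle who knows the problem. We determine, up to polylogarithmic factors, what selection costs without that knowledge. The simulators are arbitrary black boxes with bounded outputs, driven by $S$ independent inputs from a regular exponential family. Consider the problems on which the oracle needs at most $N_0$ observations and $R_0$ runs, where $2S\le N_0\le SR_0$. With $R$ runs, exceeding $R_0$ by at least a polylogarithmic factor, the worst-case number of observations needed to select correctly with probability $3/4$ is $N_0+S\min\{\sqrt{N_0R_0/R},\,R_0\}$. The lower bound holds for all adaptive procedures. The upper bound is attained by one multi-stage algorithm that knows neither $N_0$ nor $R_0$. No fixed number of data collection stages attains it in general.

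## 1 INTRODUCTION

A simulation study consumes two resources: observations of the real system, which determine the input distributions, and simulation runs, which turn those distributions into performance estimates. In ranking and selection (R&S), both limit the probability of correct selection (PCS). When there are many input sources, the runs have a second job. They must reveal which sources are worth observing.

Without input uncertainty, the cost of not knowing the problem is small. Elimination procedures come within logarithmic factors of the budget of an oracle who knows the performance gaps (Even-Dar et al. 2006, Karnin et al. 2013). A logarithmic loss in the error exponent is unavoidable (Carpentier and Locatelli 2016, Goldberger 2026).

Wu and Zhou (2017) posed R&S with a joint budget for data and simulation; Ng and Chick (2006) had studied this balance for a single system. Wu and Zhou replaced their dynamic problem by a static one and derived the two-stage algorithm OCBAIU. They left the design of an efficient multi-stage procedure open. Later work treats several sources and finite-sample error bounds (Wu and Zhou 2019), correlated data (Xu et al. 2020), Bayesian optimization (Ungredda et al. 2022), and sequential procedures with asymptotic guarantees (Song and Kim 2025, Wang and Zhou 2025). The closest finite-budget result that we know is due to Baharav et al. (2022). They estimate a *known* smooth function of $S$ unknown means to accuracy $\varepsilon$, with an overhead of roughly $S^2/\varepsilon$ beyond the order of the oracle's first-order cost. To our knowledge, none of these works determines the data and simulation budgets that an adaptive procedure must have when the simulator is unknown.

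In this paper we determine them, up to polylogarithmic factors, for bounded outputs and independent exponential-family inputs. If the static oracle needs $N_0$ observations and $R_0$ runs, the worst-case data requirement with $R$ runs is

$$\Psi(R):=N_0+S\min\left\{\sqrt{\frac{N_0R_0}{R}},\;R_0\right\}. \tag{1}$$

Corollary 1 gives the precise statement and the parameter range. In the static formulation, runs beyond a constant multiple of $R_0$ save only a constant factor of data. According to (1), they can keep saving data at the rate $R^{-1/2}$ over a polynomially long range. For example, with unit costs and $N_0,R_0$ both of order $S$, the oracle pays order $S$, whereas the minimax cost is about $S^{4/3}$. A procedure that keeps its simulation effort near the oracle's pays about $S^{3/2}$.

Section 3 proves the upper bound, with no smoothness or additivity assumption on the simulators. Section 4 proves the lower bound. It also shows that a procedure with any fixed number of data collection stages can lose a factor of almost $S$, even with unlimited simulation.

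## 2 PROBLEM FORMULATION

### 2.1 Static Formulation

There are $K\ge2$ systems and $S$ input sources. The input vector $\xi=(\xi_1,\dots,\xi_S)$ has independent components $\xi_s\sim F(\cdot;\theta^c_s)$ with unknown parameters. A run of system $i$ at $\xi$ returns an output with mean $h_i(\xi)$, using fresh internal randomness. Let $H_i:=\mathbb E[h_i(\xi)]$, let $b$ be the unique maximizer of $H_i$, and let $\delta_i:=H_b-H_i$.

**Assumption 1**

1. Outputs lie in $[0,1]$. The functions $h_i$ are measurable and unknown.
2. $F(\cdot;\theta)$ has density $\exp(\theta^\top t(x)-\Gamma(\theta))$ with respect to a base measure. The statistic $t(X)\in\mathbb R^p$ has mean $\mu(\theta)$ and nonsingular covariance. Each $\theta_s^c$ lies in a compact set $\Theta$ with nonempty interior. A compact neighborhood $\Theta'$ of $\Theta$ lies in the interior of the natural parameter space.
3. For all large $k$, a sum of $k$ independent copies of $t(X)$ has a density $p_k^\theta$ with respect to Lebesgue measure or counting measure on $\mathbb Z^p$. With $\phi_\theta$ the centered normal density having the covariance of $t(X)$,
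$$\sup_{\theta\in\Theta'}\sup_y\left|k^{p/2}p^\theta_k(y)-\phi_\theta\!\left(\frac{y-k\mu(\theta)}{\sqrt k}\right)\right|=O(k^{-1/2}).$$

Part 3 is the classical local limit theorem (Bhattacharya and Rao 1976). It holds for the normal, exponential, Poisson, Bernoulli and categorical families. The proofs are unchanged if the sources come from a fixed finite list of such families. Unless stated otherwise, constants $C,C_0,C_1,\dots$ depend only on the family and on $\Theta$.

An *allocation* is a vector $n=(n_1,\dots,n_S)$ of positive integers, with total $|n|$. Let $Y_s$ be the sum of $t$ over $n_s$ observations of source $s$. Let $Q(\cdot|Y_s)$ be the conditional law of the first observation given $Y_s$, which by sufficiency does not depend on $\theta_s^c$. We use $Q_Y:=\prod_sQ(\cdot|Y_s)$ as the fitted input model. For categorical inputs it is the maximum likelihood fit. For $|g|\le1$, define

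$$G(Y):=\int g\,dQ_Y,\qquad V_g(n):=\operatorname{Var}G(Y).$$

By the Lehmann–Scheffé theorem, $G$ is the minimum variance unbiased estimator of $\mathbb E[g(\xi)]$. If $\hat H_i$ averages $M_i$ runs under $Q_Y$, then $\hat H_b-\hat H_i$ has mean $\delta_i$ and variance at most

$$V_{h_b-h_i}(n)+\frac1{4M_b}+\frac1{4M_i}.$$

This is a finite-sample version of the variance used by Wu and Zhou (2017), with output variances replaced by their upper bound. An oracle chooses $n$ and the $M_i$ to make it small relative to $\delta_i^2$. Accordingly, let $\mathcal C(N_0,R_0)$ be the class of instances, with any $K$, for which some allocation $n^\circ$ satisfies

$$|n^\circ|\le N_0,\qquad V_{h_b-h_i}(n^\circ)\le\delta_i^2\quad\forall i\ne b,\qquad \sum_{i\ne b}\delta_i^{-2}\le R_0. \tag{2}$$

By Chebyshev's inequality, a constant multiple of $(N_0,R_0)$ lets the oracle make each comparison with $b$ correctly with probability $0.99$. Necessarily $N_0\ge S$, and Lemma 1 below shows that $N_0=S\lceil R_0\rceil$ always suffices.

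### 2.2 A Minimax Formulation

At each step, a *procedure* either buys an observation from a source of its choice, or runs a system of its choice at an input vector of its choice. Its decisions may be randomized and may depend on the entire past. It has budget $(N,R)$ if it never uses more than $N$ observations and $R$ runs. For unit costs $c_1$ and $c_2$, define

$$N^*(R):=\min\{N:\text{ some procedure with budget }(N,R)\text{ has PCS}\ge3/4\text{ throughout }\mathcal C(N_0,R_0)\},$$

$$T^*:=\min_R\,\{c_1N^*(R)+c_2R\}.$$

A heuristic explains why $N^*$ should resemble (1). Take two systems with gap $\delta=R_0^{-1/2}$, and suppose that their difference is linear in the parameters, with sensitivities $a_s$. The oracle needs $N_0\approx(\sum_s|a_s|)^2/\delta^2$. With $R$ runs we can detect the sensitivities larger than $R^{-1/2}$. The undetected ones satisfy $\sum a_s^2\le\delta\sqrt{N_0/R}$, and we can only spread data evenly to cover them. The resulting variance $(S/N)\,\delta\sqrt{N_0/R}$ falls below $\delta^2$ when $N\ge S\sqrt{N_0R_0/R}$.

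Linearization cannot justify this for general simulators. The interesting range is $N\ll S^2$, where the total squared parameter error, of order at least $S^2/N$, is large. We must therefore control interactions of all orders.

## 3 ALGORITHM

Given a budget $(N,R)$, put

$$L:=\lceil C_0\log(2SKNR)\rceil,\qquad \Lambda:=L^9.$$

Call a quantity *negligible* if it is at most $C(SKNRL)^Ce^{-L}$, with $C$ independent of $C_0$. We choose $C_0$ last and large. Thus $L$ exceeds any fixed constant, and each negligible quantity below is smaller than any fixed negative power of $SKNRL$ that we compare it with.

### 3.1 Input Variance at a Finite Sample Size

Fix $|g|\le1$ and write $V=V_g$. Let $G=\sum_{A\subseteq\{1,\dots,S\}}G_A$ be the Hoeffding decomposition in the independent variables $Y_s$ (see Efron and Stein 1981). For $A\neq\emptyset$, put $V_A(n):=\mathbb E G_A^2$, so that $V=\sum_{A\ne\emptyset}V_A$. The *influence* of source $s$ is $I_s(n):=\sum_{A\ni s}V_A(n)$.

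**Lemma 1** $V_A(n)$ depends only on $(n_s)_{s\in A}$. If $n'_s\ge n_s$ on $A$, then $V_A(n')\le V_A(n)/\prod_{s\in A}\lfloor n'_s/n_s\rfloor$. Consequently:

(a) $V$ is nonincreasing, $V(jn)\le V(n)/j$ for positive integers $j$, and $V(n)\le1/\min_sn_s$.

(b) For any allocation $n^*$, we have $V(n)\le V(n^*)+\sum_{s:\,n_s<n_s^*}I_s(n)$.

(c) Let $\min_sn_s\ge8$. Then $\sum_{|A|>L}|A|V_A\le e^{-L}$ and $\sum_sI_s\le LV+e^{-L}$. Doubling $n_s$ for all $s$ in a set $\mathcal D$ lowers $V$ by at least $(\sum_{s\in\mathcal D}I_s-e^{-L})/(2L)$.

*Proof.* Let $X$ be the vector of first observations, and let $g_A$ be the Hoeffding components of $g$. Then $G_A=\mathbb E[g_A(X)\mid Y]$, which gives the first assertion.

For the second, increase one coordinate $s\in A$ at a time. Form $j=\lfloor n_s'/n_s\rfloor$ disjoint blocks of $n_s$ observations. The new $G_A$ is the conditional expectation, given the new sums, of the old $G_A$ evaluated on the first block. By symmetry, it is also the conditional expectation of the average over the $j$ blocks. These $j$ terms are uncorrelated, because $G_A$ has mean zero in coordinate $s$. Jensen's inequality gives the factor $1/j$.

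Part (a) follows, since $V(1,\dots,1)\le1$. For (b), either $A$ contains an $s$ with $n_s<n_s^*$, or $V_A(n)\le V_A(n^*)$. For (c), the first bound follows from $V_A(n)\le8^{-|A|}V_A(1,\dots,1)$ and $k8^{-k}\le e^{-k}$. Hence

$$\sum_{s\in\mathcal D}I_s\le L\sum_{A\cap\mathcal D\ne\emptyset}V_A+e^{-L}$$

for every $\mathcal D$. Doubling on $\mathcal D$ at least halves each $V_A$ on the right. □

The next lemma says that a small part of a sample is nearly independent of the total. Its proof uses exponential tilting, as in Diaconis and Freedman (1988). For a source with parameter $\theta$, call a sum $y$ over $k$ observations *typical* if $|y-k\mu(\theta)|\le CL\sqrt k$. By Bernstein's inequality, we can fix $C$ so that a sum is atypical with probability at most $e^{-L}$, for every $k\ge1$.

**Lemma 2** There is a constant $C_1$ with the following property. Take $m$ observations of one source. Let $Z$ be their sum of $t$, and let $Y$ be the sum over the first $k$. Suppose that $\gamma:=C_1L^2\sqrt{k/m}\le1/2$. Then the joint law of the first $k$ observations and $Z$ has a density $f(Y,Z)$ with respect to the product of its two marginals. Moreover, $|f(y,z)-1|\le\gamma$ for typical $y$ and $z$.

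*Proof.* The density is $f(y,z)=p^\theta_{m-k}(z-y)/p^\theta_m(z)$. For large $C_1$ and typical $z$, the inverse function theorem gives $\hat\theta\in\Theta'$ with $\mu(\hat\theta)=z/m$ and $|\hat\theta-\theta|=O(L/\sqrt m)$. Tilting to $\hat\theta$ gives

$$f(y,z)=\exp\left\{(\hat\theta-\theta)^\top y-k[\Gamma(\hat\theta)-\Gamma(\theta)]\right\}\frac{p^{\hat\theta}_{m-k}(z-y)}{p^{\hat\theta}_m(z)}.$$

The exponent equals $(\hat\theta-\theta)^\top(y-k\mu(\theta))+O(k|\hat\theta-\theta|^2)$, which is $O(L^2\sqrt{k/m})$. In the last ratio, the standardized argument is $0$ in the denominator. In the numerator it is $(k\mu(\hat\theta)-y)/\sqrt{m-k}=O(L\sqrt{k/m})$. By Assumption 1(3), the ratio is $1+O(L\sqrt{k/m})$. The implied constants do not depend on $C_1$, so a large $C_1$ works. □

### 3.2 Estimating All Influences From the Same Runs

A *comparison* is a function $g=h_i-h_j$. To run it, we run both systems at the same input and subtract. Algorithm 1 estimates all $S$ influences of $g$ from the same runs, by likelihood ratios.

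The algorithm has to overcome two obstacles. First, the sensitivity at one fitted model can be far below its mean square over fitted models. We therefore subsample from larger pools of data. (Lam and Qian (2018) use subsampling to estimate input variances at lower simulation cost.) Second, the mean square can come from rare fitted models. We therefore use every dyadic split between the number of models and the runs per model, a device known as Levin's work investment strategy (see Goldreich 2017).

**Algorithm 1** Influence estimation

*Input:* an allocation $n$, a power of two $M\ge2$, and a list of comparisons.

Repeat steps 1–3 independently $200L+1$ times. The data bought in step 1 are shared by all comparisons.

1. For each $s$, buy two fresh pools of $L^7n_s$ observations.
2. For each $\ell=0,\dots,\log_2M$, make $2^\ell$ draws, independently given the pool sums. One draw consists of the following.
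   - For each $s$ and each of its pools, generate the sum of $t$ over the first $n_s$ observations from its conditional law given the pool sum. Call the two results $Y_s$ and $Y_s'$.
   - Let $w_s$ be $1-dQ(\cdot|Y'_s)/dQ(\cdot|Y_s)$, clipped to $[-L^3/\sqrt{n_s},\,L^3/\sqrt{n_s}]$. The derivative is that of the absolutely continuous part.
   - Run $g$ at $M/2^\ell$ independent inputs from $Q_Y$. For each $s$, let $\hat D_s$ be the average of the output times $w_s(\xi_s)$.
3. With $e_s^2:=2L^7/(n_sM)$, compute
$$J_s:=\sum_\ell2^{-\ell}\sum_{\text{draws at level }\ell}\big(|\hat D_s|-2^{\ell/2}e_s\big)_+^2.$$

*Output:* $\hat I_s:=\big(\text{median of the }J_s-1/(n_sM)\big)_+$, for each source and each comparison.

**Lemma 3** Let $\Lambda\le n_s\le N$ for all $s$, and let $M\le R$. Algorithm 1 buys at most $\Lambda|n|$ observations, in one batch, and makes at most $\Lambda M$ runs per comparison. For each comparison, except with negligible probability,

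$$\hat I_s\le\Lambda I_s\qquad\text{and}\qquad I_s\le\Lambda\Big(\hat I_s+\frac1{n_sM}\Big)\qquad\forall s. \tag{3}$$

*Proof.* The counts are immediate. Fix $s$ and one repetition. For a given draw, let $Y^{(s)}$ be $Y$ with $Y_s$ replaced by $Y_s'$, and put

$$D:=G(Y)-G(Y^{(s)}),\qquad \bar D:=\mathbb E[\hat D_s\mid Y,Y']=\int g\,w_s\,dQ_Y.$$

Unconditionally, $Y$ and $Y'$ are independent vectors of sums with allocation $n$. For each $A\ni s$, the function $D$ has two Hoeffding components of order $|A|$ and variance $V_A$, and it has no others. In particular, $\mathbb ED^2=2I_s$.

*Step 1: clipping and simulation error.* Apply Lemma 2 with $k=1$ and $m=n_s$. If $Y_s$, $Y_s'$ and $t(x)$ are typical, the unclipped weight at $x$ is at most $4C_1L^2/\sqrt{n_s}$ in absolute value, so it is not clipped. For typical $Y_s$ and $Y_s'$, the signed measure

$$Q(\cdot|Y_s)-Q(\cdot|Y_s')-w_sQ(\cdot|Y_s)$$

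therefore lives on atypical $x$. Since $|w_s|\le1$ and $\mathbb EQ(\cdot|Y_s)=F(\cdot;\theta_s^c)$, its expected total variation norm is at most $9e^{-L}$. Thus $\mathbb E|\bar D^2-D^2|$ is negligible.

By Hoeffding's inequality, except with negligible probability,

$$|\hat D_s-\bar D|\le2^{\ell/2}e_s\quad\text{for every draw at every level }\ell. \tag{4}$$

*Step 2: upper bound.* Under (4), $J_s$ is at most $\sum_\ell2^{-\ell}\sum\bar D^2$. The mean of this sum is at most $2LI_s$ plus a negligible term. By Markov's inequality,

$$\mathbb P\{J_s\le20LI_s+1/(n_sM)\}\ge0.6. \tag{5}$$

*Step 3: the pools are representative.* Let $Z$ be the vector of the $2S$ pool sums, and let $\nu:=\mathbb E[\bar D^2\mid Z]$. We claim that

$$\mathbb P\{\nu\ge I_s/2-e_s^2\}\ge0.98. \tag{6}$$

For each pool, Lemma 2 gives a density $f$ with $\gamma=C_1L^{-3/2}$. Clip $f-1$ to $[-\gamma,\gamma]$, center the result in each of its two variables under the product law, and add $1$. This gives a density $\tilde f$ with the same marginals as $f$, and $|\tilde f-1|\le4\gamma$.

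Double centering fixes $f-1$ and has norm at most $4$ on $L^1$. Clipping acts only on atypical pairs. Hence $\|\tilde f-f\|_1\le16e^{-L}$. Let $\tilde\nu$ be $\mathbb E[D^2\mid Z]$ computed with $\tilde f$ in every pool. Then $\mathbb E|\nu-\tilde\nu|$ is negligible.

Let $W$ have the law of $(Y,Y')$ and be independent of $Z$. Form $\tilde W$ by keeping each coordinate $W_j$ independently with probability $1-4\gamma$. Otherwise, replace it by a draw with density $(\tilde f(\cdot,Z_j)-1+4\gamma)/(4\gamma)$ with respect to the law of $W_j$. Then

$$\tilde\nu=\mathbb E[D(\tilde W)^2\mid Z],\qquad 2I_s=\mathbb E[D(W)^2\mid Z].$$

After averaging over $Z$, the replacements are independent copies of the coordinates that they replace. Such resampling multiplies a Hoeffding component of order $k$ by $(1-4\gamma)^k$ in conditional mean; this is the standard noise operator (O'Donnell 2014). With Lemma 1(c), we obtain

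$$\mathbb E\big(D(\tilde W)-D(W)\big)^2=4\sum_{A\ni s}\big(1-(1-4\gamma)^{|A|}\big)V_A\le16\gamma\,(LI_s+e^{-L}).$$

The inequality $x^2\ge y^2/2-(x-y)^2$ gives

$$\tilde\nu\ge I_s-\mathbb E\big[(D(\tilde W)-D(W))^2\mid Z\big].$$

Apply Markov's inequality at level $0.01$ to this conditional expectation and to $|\nu-\tilde\nu|$. Since $1600\gamma L\le1/2$, claim (6) follows.

*Step 4: some level detects the influence.* Condition on $Z$, and let $q$ be the decreasing rearrangement of $\bar D^2$ on $(0,1)$. Since $q\le L^6/n_s$,

$$\nu=\int_0^1q\le\sum_{\ell=1}^{\log_2M}2^{-\ell}q(2^{-\ell})+e_s^2.$$

So some $\ell$ satisfies $2^{-\ell}q(2^{-\ell})\ge(\nu-e_s^2)/L$. With probability at least $1-1/e$, one of the $2^\ell$ draws at this level has $\bar D^2\ge q(2^{-\ell})$. Under (4), that draw contributes at least

$$2^{-\ell}\big(|\bar D|-2\cdot2^{\ell/2}e_s\big)_+^2\ge2^{-\ell}q(2^{-\ell})/2-4e_s^2$$

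to $J_s$. Together with (6), this gives

$$\mathbb P\{J_s\ge I_s/(4L)-6e_s^2\}\ge0.6. \tag{7}$$

By Hoeffding's inequality, the median satisfies the bounds in both (5) and (7), except with probability $2e^{-4L}$. These bounds imply (3). A union bound over $s$ finishes the proof. □

The additive error in (3) is of order $1/(n_sM)$, with no polynomial dependence on $S$. This term produces the square root in (1).

### 3.3 Algorithm Design

Algorithm 2 eliminates systems at successively finer accuracies $\varepsilon$. At each accuracy it starts from a uniform allocation. It then repeatedly doubles the sample size of the sources whose share of the estimated influence is large relative to their current size. The analysis of this inner loop resembles that of greedy submodular covering (Wolsey 1982).

**Algorithm 2** Multi-stage selection

*Input:* $N,R$. Set $\Delta:=\lfloor N/\Lambda^{16}\rfloor$, $n_0:=\lfloor\Delta/S\rfloor$ and $\mathcal A:=\{1,\dots,K\}$.

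For $\varepsilon=2^{-1},2^{-2},\dots,2^{-L}$, while $|\mathcal A|>1$:

1. If $n_0<\Lambda$ or $R<2\Lambda^9|\mathcal A|$, stop. Otherwise let $M$ be the largest power of two not exceeding $R/(\Lambda^9|\mathcal A|)$. Fix $j\in\mathcal A$. Set $g_i:=h_i-h_j$, $U:=\mathcal A\setminus\{j\}$ and $n:=(n_0,\dots,n_0)$.
2. For at most $\Lambda^7$ rounds, while $U\ne\emptyset$:
   - Call Algorithm 1 to obtain the estimates $\hat I_{is}$ for $g_i$, $i\in U$. Let $\hat I_i:=\sum_s\hat I_{is}$.
   - Remove from $U$ each $i$ with $\hat I_i\le\varepsilon^2/\Lambda^2$.
   - If $U\ne\emptyset$, let $\pi_s:=|U|^{-1}\sum_{i\in U}\hat I_{is}/\hat I_i$, and double every $n_s$ with $n_s\le\Delta\pi_s$.
3. Repeat $200L+1$ times: buy fresh data with allocation $n$, and average $M$ runs of each $g_i$, $i\in\mathcal A\setminus\{j\}$, under $Q_Y$. Let $\hat d_i$ be the median of these averages, and let $\hat d_j:=0$.
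4. Keep in $\mathcal A$ the systems with $\hat d_i\ge\max_{i'\in\mathcal A}\hat d_{i'}-\varepsilon/2$.

*Output:* any element of $\mathcal A$.

**Theorem 1** Let Assumption 1 hold. Algorithm 2 has budget $(N,R)$ and buys data in at most $\Lambda^8$ batches. It has PCS at least $3/4$ on every instance in $\mathcal C(N_0,R_0)$, for every pair $(N_0,R_0)$ such that

$$R\ge\Lambda^{10}R_0\qquad\text{and}\qquad N\ge\Lambda^{27}\,\Psi(R).$$

*Proof.* A round increases $|n|$ by at most $\Delta$, so $|n|\le2\Lambda^7\Delta$ throughout. Each value of $\varepsilon$ therefore uses at most $4\Lambda^{15}\Delta$ observations, $2R/\Lambda$ runs and $\Lambda^7+1$ batches. There are at most $L$ values, so the budget claims hold. Because $N_0\ge S$, the hypothesis on $N$ gives

$$\Delta\ge\Lambda^{10}N_0,\qquad n_0\ge\Lambda^{10}\Big(1+\min\{\sqrt{N_0R_0/R},\,R_0\}\Big). \tag{8}$$

Every call of Algorithm 1 uses fresh data, so Lemma 3 applies conditionally on the past. We discard the negligible event that (3) ever fails.

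We show by induction that, on entering accuracy $\varepsilon$, we have $b\in\mathcal A$ and $\delta_i\le2\varepsilon$ for all $i\in\mathcal A$. This holds for $\varepsilon=1/2$. Suppose that it holds at $\varepsilon$, and that $|\mathcal A|\ge2$. By (2), $|\mathcal A|\le2(|\mathcal A|-1)\le8\varepsilon^2R_0$. Hence the algorithm does not stop in step 1, and

$$\varepsilon^2\ge\frac1{4R_0},\qquad M\ge\frac{R}{16\Lambda^9\varepsilon^2R_0}\ge\frac{\Lambda}{16\varepsilon^2}. \tag{9}$$

Write $V_i:=V_{g_i}$. The main claim is that step 2 ends with

$$V_i(n)\le\varepsilon^2/128\qquad\forall i\in\mathcal A. \tag{10}$$

If the minimum in (8) equals $R_0$, then $V_i(n)\le1/n_0$ and (9) already give (10). So assume that $n_0\ge\Lambda^{10}\sqrt{N_0R_0/R}$.

*Comparison with the oracle.* Put $v:=\varepsilon^2/\Lambda^4$ and $n^*:=\Lambda^5n^\circ$. By (2) and the triangle inequality, $V_i(n^\circ)\le(\delta_i+\delta_j)^2\le16\varepsilon^2$. Hence $V_i(n^*)\le v/4$.

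In any round, let $B:=\{s:n_s<n^*_s\}$. Then $\sum_{s\in B}n_s\le\Lambda^5N_0$, so $|B|\le\Lambda^5N_0/n_0$. By (9),

$$\sum_{s\in B}\frac{\Lambda}{n_sM}\le\frac{\Lambda^6N_0}{n_0^2M}\le\frac{16\Lambda^{15}\varepsilon^2N_0R_0}{n_0^2R}\le\frac v4.$$

Lemma 1(b) and (3) now give

$$V_i(n)\le\frac v2+\Lambda\sum_{s\in B}\hat I_{is}. \tag{11}$$

A system removed from $U$ thus has $V_i(n)\le2\varepsilon^2/\Lambda$, and this bound persists as $n$ grows. To prove (10), it remains to show that $U$ becomes empty.

*Progress in one round.* Suppose that $i$ is not removed. By (3) and Lemma 1(c),

$$\varepsilon^2/\Lambda^2<\hat I_i\le\Lambda(LV_i+e^{-L}).$$

Hence $V_i\ge v$ and $\hat I_i\le2L\Lambda V_i$. By (11), $\hat I_i\ge\sum_{s\in B}\hat I_{is}\ge V_i/(2\Lambda)$. Consequently

$$\sum_{s\in B}\pi_s\ge\frac1{4L\Lambda^2}\ge2\Lambda^{-3}.$$

The sources in $B$ that are not doubled have total $\pi$-mass at most $\sum_{s\in B}n_s/\Delta\le\Lambda^{-3}$. So the set $\mathcal D$ of doubled sources has $\pi$-mass at least $\Lambda^{-3}$.

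Let $x_i\in[0,1]$ be the relative decrease of $V_i$ in this round. Lemma 1(c), the bound $I_{is}\ge\hat I_{is}/\Lambda$ and the bound $V_i\le2\Lambda\hat I_i$ give

$$x_i\ge\frac1{4L\Lambda^2}\sum_{s\in\mathcal D}\frac{\hat I_{is}}{\hat I_i}-\frac{e^{-L}}v.$$

Summing over $U$ gives $\sum_{i\in U}x_i\ge|U|\Lambda^{-6}$.

*Number of rounds.* Evaluate $\Phi:=\sum_{i\in U}(1+\log(V_i/v))$ just after the removals in each round. Each term lies in $[1,L]$. By the next evaluation, term $i$ has either disappeared or fallen by at least $x_i$. Thus $\Phi$ is multiplied by at most $1-1/(L\Lambda^6)$ in each round. It starts at no more than $KL$, so it is below $1$ by round $\Lambda^7$. Then $U$ is empty, which proves (10).

*Elimination.* Each average in step 3 has mean $H_i-H_j$. By (9) and (10), its variance is at most $V_i(n)+1/M\le\varepsilon^2/64$. It is therefore within $\varepsilon/4$ of its mean with probability at least $3/4$. Except with negligible probability, all the medians are that accurate. Step 4 then keeps $b$, and keeps only systems with $\delta_i\le\varepsilon$. This completes the induction.

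The first inequality in (9) is false at $\varepsilon=2^{-L}$, so $\mathcal A=\{b\}$ by then. The total probability of the discarded events is negligible. □

Algorithm 2 does not use $N_0$ or $R_0$. Theorem 1 therefore applies to each instance with its own smallest values of these quantities. In particular, about $R_0\max\{1,S^2/N_0\}$ runs suffice to match the oracle's data requirement up to polylogarithmic factors, however the inputs interact.

## 4 LOWER BOUNDS

Fix an interior point $\theta_0$ of $\Theta$, and let $\psi(x):=\frac12(\tanh t_1(x)-\mathbb E_{\theta_0}\tanh t_1(X))$. Then $|\psi|\le1$. The derivative of $\mathbb E_\theta\psi$ in the first coordinate at $\theta_0$ is $\operatorname{Cov}(\psi,t_1)>0$. So for small $|u|$ there are parameters $\theta(u)\in\Theta$, with $\theta(0)=\theta_0$, such that

$$\mathbb E_{\theta(u)}\psi=u,\qquad \mathrm{KL}\big(F(\cdot;\theta_0)\,\|\,F(\cdot;\theta(u))\big)\le C_2u^2. \tag{12}$$

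The variables $x_s:=\int\psi\,dQ(\cdot|Y_s)$ are independent and unbiased for the means of $\psi$. By Lemma 1(a), $\operatorname{Var}x_s\le1/n_s$. All instances in this section have $K=2$, Bernoulli outputs and $h_2\equiv1/2$.

### 4.1 The Budget Frontier

**Theorem 2** Let Assumption 1 hold. There is a constant $C$ such that the following holds whenever $S,R_0\ge C$ and $2S\le N_0\le SR_0$. If $R\le R_0/C$, then $N^*(R)=\infty$. If $R\ge R_0$, then

$$N^*(R)\ge\frac{\Psi(R)}{C\sqrt{\log S}}.$$

*Proof.* For the first claim, take $h_1\equiv1/2\pm R_0^{-1/2}$. Both instances belong to the class, and the data carry no information about the sign. The divergence between the two laws of the history is $O(R/R_0)$, so Pinsker's inequality gives the claim.

For the second claim, we hide many weak sensitivities among the sources. Put

$$k:=\min\left\{S,\ \max\left\{\frac{N_0}{R_0},\ 4\sqrt{\frac{N_0R\log S}{R_0}}\right\}\right\},\qquad\beta:=\frac1k\sqrt{\frac{N_0}{R_0}},\qquad u:=\frac{240}{\sqrt{N_0}}.$$

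For large $C$, we have $k\ge100$, $k\beta^2\le1$ and $ku\beta=240/\sqrt{R_0}\le1/4$. For a set $A$ of sources, let

$$h_1(\xi):=\frac12+\frac14\,\mathbb E\Big[\sin\Big(\beta\sum_{s\in A}\sigma_s\Big)\,\Big|\,\xi\Big],$$

where the $\sigma_s$ are conditionally independent signs with means $\psi(\xi_s)$. In instance $(A,\pm)$, the sources in $A$ have parameter $\theta(\pm u)$ and the others have $\theta_0$. In the auxiliary instance $(A,0)$, all sources have $\theta_0$.

*Membership in the class.* Let $k/2\le|A|\le2k$. In instance $(A,\pm)$,

$$H_1-H_2=\pm\tfrac14\operatorname{Im}(\cos\beta+\mathbf iu\sin\beta)^{|A|}.$$

The power has modulus at least $e^{-2k\beta^2}\ge e^{-2}$. Its argument $|A|\arctan(u\tan\beta)$ lies in $[ku\beta/4,\,1]$. So the sign determines the best system, and the gap $\delta$ is at least $ku\beta/240=R_0^{-1/2}$.

For $g=h_1-h_2$, the function $G$ is affine in each $x_s$, $s\in A$, with slope at most $\beta/4$ in absolute value. Give $m:=\lceil7200/(ku^2)\rceil$ observations to each source in $A$, and one to each other source. The Efron–Stein inequality gives $V_g\le k\beta^2/(8m)\le\delta^2$. The allocation has total at most $S+N_0/4\le N_0$. Thus $(A,\pm)\in\mathcal C(N_0,R_0)$.

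*Simulation cannot locate $A$.* Include each source in $A$ independently with probability $\rho:=k/S$. By Chebyshev's inequality, $k/2\le|A|\le2k$ with probability at least $0.96$. Fix a procedure with budget $(N,R)$, and let $N_s$ be the number of observations that it buys from source $s$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the joint laws of $A$ and the history in the three cases. We claim that

$$\mathbb E_0\sum_{s\in A}N_s\le4\rho N. \tag{13}$$

This is trivial if $k=S$. Otherwise $R\beta^2\le1/(16\log S)$. Fix $s$ and a set $A'\not\ni s$, and consider the log likelihood ratio of $(A'\cup\{s\},0)$ against $(A',0)$. Only runs of system 1 contribute to it.

At any input, the two Bernoulli means lie in $[1/4,3/4]$ and differ by at most $\beta/4$. So each increment has absolute value at most $\beta$ and conditional mean at most $\beta^2$. By the Azuma–Hoeffding inequality, under $(A'\cup\{s\},0)$ the log likelihood ratio exceeds $1$ with probability at most $\exp(-1/(8R\beta^2))\le S^{-2}$. Changing measure and averaging over $A'$ gives

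$$\mathbb E_0[N_s\mid s\in A]\le e\,\mathbb E_0[N_s\mid s\notin A]+N/S^2.$$

Since $\mathbb E_0N_s$ is a convex combination of these two conditional means, $\mathbb E_0[N_s\mid s\in A]\le e\,\mathbb E_0N_s+N/S^2$. Multiplying by $\rho$ and summing over $s$ proves (13).

*The data cannot determine the sign.* By the chain rule, (12) and (13),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le4C_2u^2\rho N.$$

Suppose that the right side is at most $1/50$. Pinsker's inequality then gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.2$, so

$$\mathbb P_+\{\text{select }1\}+\mathbb P_-\{\text{select }2\}\le1.2.$$

A procedure with PCS at least $3/4$ on the class makes this sum at least $1.5\times0.96=1.44$. Such a procedure must therefore have $N>1/(200C_2u^2\rho)$, which is a constant multiple of $SN_0/k$. Finally, $SN_0/k\ge\Psi(R)/(8\sqrt{\log S})$. □

Theorems 1 and 2 together give the main result.

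**Corollary 1** Let Assumption 1 hold, let $S,R_0\ge C$, and let $2S\le N_0\le SR_0$. Put $P:=C\log^{a}(SR_0)$, where $a$ is an absolute constant and $C$ is sufficiently large. For all $R\ge PR_0$,

$$\frac{\Psi(R)}{C\sqrt{\log S}}\le N^*(R)\le P\,\Psi(R).$$

For all $c_1,c_2>0$, the minimax joint budget $T^*$ is within a factor $O(P)$ of

$$c_1N_0+c_2R_0+\min\left\{\big(c_1^2c_2\,S^2N_0R_0\big)^{1/3},\ c_1SR_0\right\}. \tag{14}$$

*Proof.* The lower bound is Theorem 2. For the upper bound, run Algorithm 2 with $\lfloor P\Psi(R)\rfloor$ observations and $R':=\min\{R,\lceil PN_0R_0\rceil\}$ runs. Then $\Psi(R')\le2\Psi(R)$. Since $K\le R_0+1$, we have $L=O(\log(SR_0)+\log P)$. So $\Lambda^{27}\le P/4$ for $a=243$ and large $C$, and Theorem 1 applies.

Every feasible budget has $R>R_0/C$, and $N^*$ is nonincreasing. Hence $T^*$ is within a factor $O(P)$ of $\min_{R\ge R_0}\{c_1\Psi(R)+c_2R\}$. Balancing $c_1S\sqrt{N_0R_0/R}$ against $c_2R$ shows that this minimum has the order (14). □

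The first two terms of (14) are the oracle's cost. The third is the cost of finding out which data to buy, and the static formulation omits it. Suppose that $c_1\ge c_2$ and that the oracle spends equally on the two resources. Then (14) exceeds the oracle's cost by a factor of order $1+(S^2/N_0)^{1/3}$. In this case, and up to logarithms, the static cost is attainable throughout the class exactly when $N_0$ is at least of order $S^2$.

For larger budgets $T$, we can repeat a minimax procedure independently and take a majority vote. By Hoeffding's inequality, the probability of false selection is then at most $\exp(-\lfloor T/T^*\rfloor/8)$, uniformly over the class. We do not claim that this exponent is optimal.

### 4.2 A Fixed Number of Stages Is Not Enough

Call a procedure *$r$-stage* if it buys its data in at most $r$ batches, each chosen using everything observed before it. OCBAIU is two-stage.

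**Theorem 3** Let Assumption 1 hold, and fix $r\ge1$ and $\eta>0$. There is a constant $\kappa=\kappa(r,\eta)$ such that, for all large $S$, every $r$-stage procedure with at most $S^{2-\eta}$ observations has PCS below $3/4$ on some instance in $\mathcal C(2S,S^\kappa)$. This holds even if the procedure is given the functions $h_i$ and unlimited simulation.

*Proof.* We use a pointer-chasing construction, an idea familiar from communication complexity (Nisan and Wigderson 1993). Choose an integer $k\ge2$ with $3/(k+1)<\eta$. Set $d_r:=1$ and, for $l=r-1,\dots,0$,

$$z_l:=(k-1)d_{l+1}+2kr+1,\qquad d_l:=d_{l+1}+kz_l.$$

Put $d:=d_0$, $m:=\lfloor(S/d)^{1/(k+1)}\rfloor$, $q:=m^k$ and $u:=\sqrt{m/q}$.

There are layers $0,\dots,r$, each with $q$ nodes labeled by $\{1,\dots,m\}^k$. A node in layer $l<r$ owns $km$ groups of $z_l$ sources, one group for each digit position and digit value. A node in layer $r$ owns one source. This uses at most $dmq\le S$ sources.

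A *path* $\omega=(v_0,\dots,v_r)$ has one node in each layer, with $v_0$ fixed. For each $l<r$, take the $k$ groups of $v_l$ that spell the label of $v_{l+1}$. Let $A(\omega)$ consist of these groups and the source of $v_r$, so that $|A(\omega)|=d$. Define

$$h_1(\xi):=\frac12+\frac1{2q^r}\sum_{\omega'}\prod_{s\in A(\omega')}\psi(\xi_s).$$

In instance $(\omega,\pm)$, the source of $v_r$ has parameter $\theta(\pm u)$, and the rest of $A(\omega)$ has $\theta(u)$. All other sources have $\theta_0$. Only the term $\omega'=\omega$ has nonzero mean, so $H_1-H_2=\pm u^d/(2q^r)$. Hence $\delta^{-2}\le S^\kappa$ for some $\kappa=\kappa(r,\eta)$.

*Membership in the class.* Give $q$ observations to each source owned by $v_0,\dots,v_r$, and one to each other source. The total is at most $2S$. The second moment $\mathbb Ex_s^2$ is then at most

- $u^2(1+1/m)$ on $A(\omega)$;
- $u^2/m$ on the other sources of $v_0,\dots,v_r$;
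- $1=u^2m^{k-1}$ on every source.

The product $\prod_{s\in A(\omega)}x_s$ thus has variance $O(u^{2d}/m)$. Suppose that $\omega'$ first differs from $\omega$ in layer $l+1$. Its factors in layers up to $l$ are of the first two kinds, and at least $z_l$ of them are of the second kind. It has $d_{l+1}$ factors in later layers. So its product has second moment at most

$$2^du^{2d}m^{-z_l+(k-1)d_{l+1}}=2^du^{2d}q^{-2r}/m.$$

By Minkowski's inequality, the sum over all $q^r$ paths has standard deviation $O(u^d/\sqrt m)$. Hence (2) holds for large $S$.

*The lower bound.* Draw $\omega$ uniformly. The simulators are the same in all these instances, so runs are uninformative. Let $\mathbb P_\pm$ be the joint law of $\omega$ and the history. Define $\mathbb P_0$ by one modification: in batch $\tau$, all sources in layers $\tau,\dots,r$ return observations from $\theta_0$. Then $\mathbb P_0$ does not depend on the sign.

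Under $\mathbb P_0$, the history before batch $\tau$ depends on $\omega$ only through $v_0,\dots,v_{\tau-1}$. So each observation in that batch belongs to one of $v_\tau,\dots,v_r$ with conditional probability at most $1/q$. Only such observations have a different law under $\mathbb P_\pm$. By the chain rule and (12),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\frac{C_2u^2N}{q}=O\big(S^{3/(k+1)-\eta}\big)\to0.$$

The PCS averaged over $\omega$ and the sign therefore tends to $1/2$. □

On the same class, Algorithm 2 with $S^{\kappa+1}$ runs needs only $S$ times a polylogarithm of $S$ observations. Moving from two stages to many can thus save a factor of almost $S$ in data.

## 5 CONCLUSION AND FUTURE WORK

For bounded simulators with independent exponential-family inputs, we have determined the minimax tradeoff between input data and simulation up to polylogarithmic factors. Simulation reduces the data requirement by locating the sources that matter. The static formulation leaves out the cost of doing so, and that cost can dominate the budget. Polylogarithmically many stages attain the frontier, and no fixed number does in general.

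The logarithmic power in Theorem 1 is very large, so Algorithm 2 shows what is attainable but is not a practical procedure. Reducing that power is the main remaining task. Other open questions are the sharp dependence on the target error probability, a version of $R_0$ based on the actual output variances, and simulations that draw a growing number of variates from each source.
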